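# The Price of Label Skew: Optimal Local Sampling and Round Complexity of Federated Learning for Every Label Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In label-skewed federated learning, each client holds only some of the data categories. Local importance sampling reweights those categories, but its weights have been chosen by minimizing upper bounds that have no converse. We determine the minimax error after $R$ communication rounds, up to a factor $O(\log K)$, for every assignment of categories to $K$ clients and all category proportions and smoothness constants. For convex losses, after $O(\log\log K)$ initial rounds, the error is of order $\Lambda D^2/R^2$. Here $D$ is the initial distance and $\Lambda$ is the value of a semidefinite program over the sampling weights. Its primal solution gives an algorithm, and its dual solution gives a lower bound for all randomized protocols. For nonconvex losses, the squared gradient norm is of order $M\Delta/R$, where $\Delta$ is the initial gap and $M$ is the smallest smoothness-weighted mass of categories missing from a client. The ratio $M/\Lambda$ can be of order $K$.

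## I. Introduction

### A. Background

Federated learning (FL) alternates local training with communication [1]. A standard model of non-i.i.d. data is *label skew*: each category has one loss function, and different clients hold different mixtures of categories. Client objectives are then built from shared components, in a pattern that is known before training starts.

### B. Motivation

Zhu, Shi, Fan, Peng and Letaief [2] proposed ISFL, which exploits this structure by resampling categories on each client. They choose the weights by minimizing one factor of a convergence bound involving the category proportions and Lipschitz constants. Their bound contains a term that does not decrease during training, and it has no matching lower bound. Two questions remain.

1. On a given label partition, how many rounds does the best algorithm need?
2. Which local sampling probabilities attain that number?

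A worst case over partitions does not answer these questions. A lower bound must hold for the partition at hand, against all its clients at once, however their categories overlap.

### C. Related Work

Analyses of label skew commonly measure the distance between local and global label distributions [2]–[4]. They give upper bounds for particular algorithms.

The strongest general guarantees use second-order similarity. DANE [5] and SCAFFOLD [6] correct the drift of local models. Accelerated methods achieve convex error $O(\delta D^2/R^2)$, where $\delta$ is the maximum [7] or average [8] Hessian dissimilarity. Nonconvex methods achieve $O(\delta\Delta/R)$ with the maximum dissimilarity [9], [10]. The corresponding lower bounds [9], [11] choose the client objectives freely, so they do not address a prescribed overlap pattern.

The closest work on overlapping data is by Lee, Lin, Ma and Yang [12]. They replicate randomly sampled components and prove a nearly matching lower bound for a class of first-order methods. Their algorithm chooses its own allocation. Structured replication also appears in gradient coding [13], where its purpose is to tolerate stragglers.

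To our knowledge, no earlier result determines the round complexity of every partition, for either convex or nonconvex losses.

### D. Contributions & Paper Organization

- We formulate optimal local sampling as a semidefinite program and give its geometric dual.
- For convex losses, we prove that its solution, combined with drift correction and momentum, is optimal among all protocols up to a logarithm, on every partition.
- For nonconvex losses, we prove a lower bound for every partition. Up to a logarithm, it suffices for one client to train while the others supply gradients.
- For symmetric block designs, we determine the convex error up to universal constants. The result improves polynomially on the guarantee obtained from Hessian similarity.

Section II defines the model and Section III states the theorems. Section IV gives the algorithms, Section V evaluates particular partitions, and Section VI concludes. The proofs are in the appendices.

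## II. Preliminaries and Framework

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $K\ge2$, $C$ | Numbers of clients and categories |
| $S_k\subseteq[C]$ | Categories held by client $k$ |
| $H_i=\{k:i\in S_k\}$ | Holders of category $i$, assumed nonempty |
| $p_i>0$, $f_i$ | Global proportion and loss of category $i$ |
| $L_i>0$ | Lipschitz constant of $\nabla f_i$ |
| $\beta_i=p_iL_i$, $\bar L=\sum_i\beta_i$ | Weighted and total smoothness |

### A. Federated Learning with Label Skew

The objective is
$$f(x)=\sum_{i=1}^Cp_if_i(x),\qquad x\in\mathbb R^d.$$
We call $(S_1,\dots,S_K)$ the *label partition*, although the sets may overlap. As in [2], all holders of category $i$ have the same loss $f_i$.

An *$R$-round protocol with budget $N$* knows the partition and all problem constants, and has a shared random seed. In each round, client $k$ makes at most $N$ adaptive queries $(i,x)$ with $i\in S_k$ and $\|x\|\le N$. It receives $f_i(x)$ and $\nabla f_i(x)$. All queries and answers become public at the end of the round. The output $\hat x$, also of norm at most $N$, is any measurable function of the seed and transcript.

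The budget is arbitrarily large but independent of $d$. There is no restriction on message length and no linear-span assumption.

### B. Local Importance Sampling

A *sampling plan* $a$ assigns to each category a probability vector $a_i=(a_{ik})_{k\le K}$ supported on $H_i$. Define
$$P_k=\sum_ip_ia_{ik},\qquad q_i^k=\frac{p_ia_{ik}}{P_k},\qquad F_k=\sum_ip_ia_{ik}f_i. \tag{1}$$
Clients with $P_k=0$ are inactive. An active client trains on $F_k=P_k\,\mathbb E_{i\sim q^k}f_i$ by drawing categories from $q^k$. If its original proportions are $p_i^k$, its importance weights are $q_i^k/p_i^k$. Every plan satisfies $\sum_kF_k=f$.

## III. Theoretical Results

We consider two classes of instances.

**Assumption 1 (Convex losses).** Each $f_i$ is convex and $L_i$-smooth, and $f$ has a minimizer $x^*$ with $\|x^*\|\le D$.

**Assumption 2 (Nonconvex losses).** Each $f_i$ is $L_i$-smooth, and $f(0)-\inf f\le\Delta$.

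For a fixed partition and fixed $(p_i,L_i)$, let
$$\mathcal E_{\rm cvx}(R)=\inf_N\ \sup_d\ \inf_{\text{protocol}}\ \sup_{\text{Assumption 1}}\ \mathbb E[f(\hat x)-f(x^*)].$$
Define $\mathcal E_{\rm nc}(R)$ in the same way, using Assumption 2 and the error $\mathbb E\|\nabla f(\hat x)\|^2$.

The *missing mass* is
$$M=\min_k\sum_{i\notin S_k}\beta_i.$$
If $M=0$, one client can solve the problem alone. We assume $M>0$.

### A. Optimal Importance Sampling Strategies

For a plan $a$, put
$$\pi=\frac1{\bar L}\sum_i\beta_ia_i,\qquad \Sigma(a)=\sum_i\beta_i(a_i-\pi)(a_i-\pi)^\top.$$
The sampling problem is
$$\Lambda=\min_{a,\lambda}\Big\{\sum_k\lambda_k:\ \Sigma(a)\preceq\operatorname{diag}(\lambda)\Big\}. \tag{2}$$
Since $a_i-\pi$ is linear in $a$, a Schur complement makes (2) a semidefinite program.

For vectors $w_1,\dots,w_K$ in the unit ball of a Euclidean space, define
$$\Lambda(w)=\min_y\sum_i\beta_i\operatorname{dist}^2\big(y,\operatorname{conv}\{w_k:k\in H_i\}\big). \tag{3}$$
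Write $\Lambda_0$ for its value at orthonormal vectors.

**Theorem 1 (Duality).** *We have*
$$\Lambda=\max_w\Lambda(w),\qquad \frac MK\le\Lambda\le\min\{4M,\bar L\}.$$

The proof is in Appendix A.

**Remark 1 (Interpretation of the program).** Think of $w_k$ as the model returned by client $k$. Category $i$ has been trained at the models of its holders. The quantity (3) measures how close one global model can be to an average of those models, for all categories simultaneously.

### B. Round Complexity for Convex Losses

**Theorem 2 (Convex minimax error).** *For every label partition and all $(p_i,L_i)$,*
$$\frac{\Lambda D^2}{8704\,R^2\ln(2K)}\ \le\ \mathcal E_{\rm cvx}(R)\ \le\ \frac{432\,\Lambda D^2}{R^2}.$$
*The lower bound holds for all $R\ge1$. The upper bound holds for $R\ge4\lceil\log_2\log_2K\rceil+2$ and is achieved by Algorithm 1. In addition, for all $R\ge1$,*
$$\mathcal E_{\rm cvx}(R)\ge\frac{\Lambda_0D^2}{1088\,R^2}.$$

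The proofs are in Appendices B-A and C-B.

**Remark 2 (Comparison with ISFL).** In [2], each client solves its own weight problem and the weights are renewed every round. Given the constants $L_i$, Theorem 2 shows that one fixed plan, chosen jointly for all clients, is nearly minimax optimal. Adaptive sampling, negative weights and other local solvers can improve the worst-case error by at most $O(\log K)$.

### C. Round Complexity for Nonconvex Losses

**Theorem 3 (Nonconvex minimax error).** *There is a universal $c>0$ such that, for every label partition, all $(p_i,L_i)$ and all $R\ge2$,*
$$\frac{c\,M\Delta}{R\ln(2K)}\ \le\ \mathcal E_{\rm nc}(R)\ \le\ \frac{54\,M\Delta}{R}.$$

The proofs are in Appendices B-B and C-C. The upper bound is the known DANE-type argument [10], applied to the best client. The contribution is the lower bound.

**Remark 3 (The role of convexity).** For convex losses, parallel local training can reduce the effective smoothness from $M$ to $M/K$. For nonconvex losses, no overlap pattern reduces it by more than $O(\log K)$. In that case it is nearly optimal for the client with the least missing mass to train alone, sampling its categories in proportion to $p_i$.

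## IV. Algorithm Designs

### A. Algorithms

Let client $k^*$ attain $M$. Put $f^{\rm in}=\sum_{i\in S_{k^*}}p_if_i$ and $f^{\rm out}=f-f^{\rm in}$. After one round of queries at $x$, this client can evaluate
$$\varphi_x(u)=f^{\rm in}(u)+f^{\rm out}(x)+\langle\nabla f^{\rm out}(x),u-x\rangle+M\|u-x\|^2.$$

**Algorithm 1: Accelerated FL with optimal local sampling.**

1. Solve (2), form $F_k$ by (1), and put $\nu_k=\lambda_k+\Lambda\pi_k$.
2. Use two rounds to compute $x_0=\arg\min\varphi_0$. Set $z_0=0$ and $A_0=1/K$.
3. For $t=0,1,\dots$, use two rounds as follows.
   - Set $\theta_t=1/(1+\sqrt{A_t})$, $A_{t+1}=A_t+\sqrt{A_t}$ and $y_t=(1-\theta_t)x_t+\theta_tz_t$.
   - Exchange gradients at $x_t$ and set $c_k=\pi_k\nabla f(x_t)-\nabla F_k(x_t)$.
   - Each active client computes
   $$u_k=\arg\min_u\Big\{F_k(u)+\langle c_k,u\rangle+\frac{\nu_k}{1-\theta_t}\|u-y_t\|^2\Big\}.$$
   - Aggregate:
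   $$x_{t+1}=\sum_k\pi_ku_k,\qquad z_{t+1}=z_t+\frac1{2\Lambda\theta_t}\sum_k\nu_k(u_k-y_t).$$
4. Output the last $x_t$.

The corrected local problem follows DANE [5]. Taking the correction at a snapshot, here $x_t$, follows accelerated variance reduction [14]. The doubly logarithmic initial phase uses a step-size idea from [15].

**Algorithm 2: Training on the best client.** Start at $x_0=0$. In each pair of rounds, client $k^*$ runs gradient descent on $\varphi_{x_t}$ from $x_t$ and returns an approximately stationary point $x_{t+1}$. Output the endpoint of the shortest step.

### B. Practical Issues

Program (2) is solved once, and its size does not depend on $d$. Algorithm 1 sends a constant number of vectors per client and round. Since $F_k$ is $\bar L\pi_k$-smooth and $\nu_k\ge\Lambda\pi_k$, each local problem in step 3 has condition number at most $1+\bar L/(2\Lambda)$.

If $f$ is $\mu$-strongly convex, step 3 can be restarted with $z_0=x_0$ and $A_0=1$. By Lemma 1 below, $O(1+\sqrt{\Lambda/\mu})$ rounds then halve the error.

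The model isolates communication. It does not charge for gradient noise or for having few samples of a category, which is why the original local proportions enter only through their supports. The lower bounds use high-dimensional losses chosen with knowledge of the partition.

## V. Evaluation on Label Partitions

This evaluation is analytical. Throughout the section, $p_i=1/C$ and $L_i=\bar L$.

### A. Values of the Sampling Problem

**Proposition 1.**

1. *If every client holds at most $s\le C$ categories, then $\Lambda\ge(\bar L/s)(1-s/C)^2$.*
2. *Suppose every client holds exactly $s$ categories and every category has exactly $h$ holders. Let $\mathbf H$ be the category–client incidence matrix and $\rho$ the second singular value of $\mathbf H/\sqrt{sh}$. Then*
$$\bar L\Big(\frac1h-\frac1K\Big)=\Lambda_0\le\Lambda\le\bar L\rho^2.$$
3. *If $K=C$ and the sets $S_k$ are the cyclic intervals of length $s\le K/3$, then $\Lambda\ge\bar L/4$.*

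The proof is in Appendix D.

A *symmetric design* has $K=C$ and $h=s$, with any two clients sharing $s(s-1)/(K-1)$ categories. All singular values of $\mathbf H/s$ except the first are then equal, and
$$\rho^2=\frac{K-s}{s(K-1)},\qquad \Lambda_0=\frac{K-1}{K}\bar L\rho^2.$$
After the initial rounds, Theorem 2 therefore gives $\mathcal E_{\rm cvx}(R)=\Theta(\bar L\rho^2D^2/R^2)$, with no logarithmic gap.

**Table II. Orders of magnitude for $K=C$.**

| Partition | Categories per client | $M/\bar L$ | $\Lambda/\bar L$ |
|---|---|---|---|
| Disjoint | $1$ | $1$ | $1$ |
| Cyclic intervals | $\lfloor K/3\rfloor$ | $1$ | $1$ |
| Projective plane | about $\sqrt K$ | $1$ | $K^{-1/2}$ |
| Hadamard design | $(K-1)/2$ | $1$ | $K^{-1}$ |
| Client $k$ misses only category $k$ | $K-1$ | $K^{-1}$ | $K^{-2}$ |

### B. Comparisons with Other Heterogeneity Measures

*Label-distribution distance.* With uniform local proportions, the cyclic clients are much closer to the global distribution than the projective-plane clients. Yet their convex minimax error is polynomially larger. This distance can therefore rank partitions in the wrong order.

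*Hessian similarity.* On a symmetric design, use the local objectives $s^{-1}\sum_{i\in S_k}f_i$. Let $\lfloor K/2\rfloor$ category losses equal $\bar Lx^2/2$ and let the others vanish. The average dissimilarity then satisfies $\delta^2\ge\frac29\bar L^2\rho^2$. The worst-case guarantee from [8] is thus no better than order $\rho\bar LD^2/R^2$. The true error has $\rho^2$ in place of $\rho$, and $\rho$ can be as small as $1/(K-1)$.

## VI. Conclusion

Up to a logarithm in the number of clients, the communication cost of a label partition is determined by $\Lambda$ for convex losses and by $M$ for nonconvex losses. Both can be computed before training, and both yield nearly optimal sampling rules. It remains open to close the logarithmic gaps for general partitions and to determine the joint cost in rounds and samples.

## References

[1] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

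[2] Z. Zhu, Y. Shi, P. Fan, C. Peng, and K. B. Letaief, "ISFL: Federated learning for non-i.i.d. data with local importance sampling," arXiv:2210.02119.

[3] Y. Zhao et al., "Federated learning with non-IID data," arXiv:1806.00582.

[4] A. Nair M, J. Harshan, and A. Datta, "Fast convergence through distributed augmentation for class-imbalanced federated learning," arXiv:2610.05279.

[5] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[7] D. Kovalev et al., "Optimal gradient sliding and its application to optimal distributed optimization under similarity," NeurIPS, 2022.

[8] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," NeurIPS, 2024.

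[9] K. K. Patel et al., "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

[10] X. Jiang, A. Rodomanov, and S. U. Stich, "Federated optimization with doubly regularized drift correction," ICML, 2024.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[12] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595.

[13] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," arXiv:2006.09638.

[14] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," STOC, 2017.

[15] C. Song, Y. Jiang, and Y. Ma, "Variance reduction via accelerated dual averaging for finite-sum optimization," NeurIPS, 2020.

[16] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," SIAM Review, 2006.

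[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Mathematical Programming, 2020.

[19] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," Journal of Complexity, 2015.

## Appendix A. Proof of the Duality Theorem

The argument resembles the duality between optimal weights and embeddings in [16]. Let $\mathcal G=\{G\succeq0:G_{kk}\le1\}$. For fixed $a$, problem (2) is strictly feasible and forces $\lambda\ge0$. Semidefinite duality gives its value as $\max_{G\in\mathcal G}\operatorname{tr}(G\Sigma(a))$.

This trace is convex in $a$ and linear in $G$, and both domains are compact and convex. The minimax theorem yields
$$\Lambda=\max_{G\in\mathcal G}\min_a\operatorname{tr}(G\Sigma(a)).$$
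If $G$ is the Gram matrix of $w$, then
$$\operatorname{tr}(G\Sigma(a))=\min_y\sum_i\beta_i\Big\|\sum_ka_{ik}w_k-y\Big\|^2.$$
Minimizing over $a$ gives $\Lambda(w)$.

Choosing $y=0$ or $y=w_{k^*}$ in (3) gives $\Lambda\le\min\{\bar L,4M\}$. Finally, any feasible point of (2) satisfies
$$\lambda_k\ge\Sigma(a)_{kk}\ge\pi_k^2\sum_{i\notin S_k}\beta_i\ge M\pi_k^2.$$
Summing gives $\Lambda\ge M/K$. ∎

## Appendix B. Proofs of the Upper Bounds

### A. Upper Bound of Theorem 2

An inactive client has $\pi_k=\lambda_k=0$ at an optimum of (2). Hence $\sum_k\nu_k=2\Lambda$ over the active clients. We first assume exact local solutions.

**Lemma 1.** *For any $A_0>0$, step 3 of Algorithm 1 does not increase*
$$A_t\big(f(x_t)-f(x^*)\big)+2\Lambda\|z_t-x^*\|^2.$$

*Proof.* Omit the index $t$ and write $x^+,z^+$ for the next iterates. Put
$$v=(1-\theta)x+\theta x^*,\qquad g_i=\nabla f_i(x^+)-\nabla f_i(x),\qquad e_i=\sum_ka_{ik}u_k-x^+.$$
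Since $e_i=\sum_k(a_{ik}-\pi_k)(u_k-y)$, the constraint in (2) gives
$$\sum_i\beta_i\|e_i\|^2\le\sum_k\nu_k\|u_k-y\|^2. \tag{4}$$

A convex $L_i$-smooth function satisfies
$$f_i(u')\ge f_i(u)+\langle\nabla f_i(u),u'-u\rangle+\frac{\|\nabla f_i(u')-\nabla f_i(u)\|^2}{2L_i}.$$
Apply this to $(u',u)=(x,u_k)$, $(x^*,u_k)$ and $(u_k,x^+)$, with weights $1-\theta$, $\theta$ and $1$. The first and third squared terms together are at least $(1-\theta)\|g_i\|^2/(4L_i)$. Multiplying by $p_ia_{ik}$ and summing gives
$$\begin{aligned}(1-\theta)f(x)+\theta f(x^*)\ge{}& f(x^+)+\sum_k\langle\nabla F_k(u_k),v-u_k\rangle\\&+\sum_ip_i\Big[\langle\nabla f_i(x^+),e_i\rangle+\frac{1-\theta}{4L_i}\|g_i\|^2\Big].\end{aligned}$$

Local optimality says $\nabla F_k(u_k)=\frac{2\nu_k}{1-\theta}(y-u_k)-c_k$. Moreover,
$$\sum_kc_k=0,\qquad\sum_k\langle c_k,u_k\rangle=-\sum_ip_i\langle\nabla f_i(x),e_i\rangle.$$
The right side above therefore equals
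$$f(x^+)+\sum_k\frac{\nu_k\big(\|u_k-y\|^2+\|u_k-v\|^2-\|y-v\|^2\big)}{1-\theta}+\sum_ip_i\Big[\langle g_i,e_i\rangle+\frac{1-\theta}{4L_i}\|g_i\|^2\Big].$$
The last sum is at least $-\sum_i\beta_i\|e_i\|^2/(1-\theta)$. By (4), the terms $\|u_k-y\|^2$ absorb it.

Also $y-v=\theta(z-x^*)$ and $\sum_k\frac{\nu_k}{2\Lambda}u_k-v=\theta(z^+-x^*)$. Jensen's inequality now gives
$$f(x^+)-f(x^*)+\frac{2\Lambda\theta^2}{1-\theta}\|z^+-x^*\|^2\le(1-\theta)\big(f(x)-f(x^*)\big)+\frac{2\Lambda\theta^2}{1-\theta}\|z-x^*\|^2.$$
Multiply by $A_{t+1}=(1-\theta)/\theta^2$ and use $(1-\theta)A_{t+1}=A_t$. ∎

Because $f^{\rm out}$ is convex and $M$-smooth, $f(u)\le\varphi_0(u)\le f(u)+M\|u\|^2$. Thus $f(x_0)-f(x^*)\le MD^2\le K\Lambda D^2$, and Lemma 1 gives
$$f(x_t)-f(x^*)\le3\Lambda D^2/A_t.$$

Since $A_{t+1}\ge\sqrt{A_t}$, we have $A_t\ge K^{-2^{-t}}$. Hence $A_{t_0}\ge1/2$ at $t_0=\lceil\log_2\log_2K\rceil$. From then on $\sqrt{A_{t+1}}\ge\sqrt{A_t}+1/3$, so $\sqrt{A_t}\ge(t-t_0+2)/3$. For $R\ge4t_0+2$ and $t=\lfloor R/2\rfloor-1$, this is at least $R/12$. The error is at most $432\Lambda D^2/R^2$.

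It remains to respect a budget. Each local problem is smooth and strongly convex, with constants independent of $d$. Its gradient at $x_t$ is a linear combination of $\nabla f(x_t)$ and $x_t-y_t$, and $\nabla\varphi_0(0)=\nabla f(0)$. These are bounded uniformly over instances, by induction and $\|\nabla f(x)\|\le\bar L(\|x\|+D)$. Gradient descent therefore reaches any prescribed accuracy within a budget independent of $d$. The exact update is uniformly Lipschitz in $(x_t,z_t)$, so the additional error tends to zero as $N\to\infty$. ∎

### B. Upper Bound of Theorem 3

Since $f^{\rm out}$ is $M$-smooth,
$$\varphi_x(u)\ge f(u)+\tfrac M2\|u-x\|^2,\qquad\|\nabla f(u)-\nabla\varphi_x(u)\|\le3M\|u-x\|.$$
For any $\varepsilon>0$, gradient descent finds $x_{t+1}$ with $\varphi_{x_t}(x_{t+1})\le f(x_t)$ and $\|\nabla\varphi_{x_t}(x_{t+1})\|\le\varepsilon$. It takes $O(1+\bar L\Delta/\varepsilon^2)$ steps and stays within $\sqrt{2\Delta/M}$ of $x_t$.

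Summing the decreases gives $\sum_t\|x_{t+1}-x_t\|^2\le2\Delta/M$. There are $\lfloor R/2\rfloor\ge R/3$ steps, so the endpoint of the shortest has gradient norm at most $\sqrt{54M\Delta/R}+\varepsilon$. Let $\varepsilon\to0$. ∎

## Appendix C. Proofs of the Lower Bounds

### A. Proof Preparations

For $U\subseteq[n]$, let $\mathbb R^U$ be the vectors supported in $U$, and let $u_U$ be the projection of $u$ onto that space. Losses on $\mathbb R^n$ are *confining* if there are coordinate sets
$$W_{r-1}\subseteq U_{k,r}\subseteq W_r\qquad(k\in[K],\ r\in[R])$$
such that $\nabla f_i$ maps $\mathbb R^{U_{k,r}}$ into itself whenever $i\in S_k$.

The next lemma turns confinement into a restriction on all protocols. It combines random rotations [17], [18] with an infimal convolution, a tool used for lower bounds in [19].

**Lemma 2.** *Let the $f_i$ be confining and $L_i$-smooth, and let $\psi_i=\frac{L_i}2\|\cdot\|^2-f_i$. For $\tau>0$, $d>n$ and $Q\in\mathbb R^{d\times n}$ with orthonormal columns, define*
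$$\psi_i^\tau(u)=\min_{\|e\|_\infty\le\tau}\psi_i(u-e),\qquad\tilde f_i(x)=\tfrac{L_i}2\|x\|^2-\psi_i^\tau(Q^\top x),\qquad\tilde f=\sum_ip_i\tilde f_i.$$

1. *Each $\tilde f_i$ is $L_i$-smooth, and is convex if $f_i$ is. Its gradient is $L_ix-Q\nabla\psi_i(Q^\top x-e)$ for some $\|e\|_\infty\le\tau$.*
2. *We have $\tilde f(x)\ge f(Q^\top x)+\frac{\bar L}2\|x-QQ^\top x\|^2$. For fixed $u$, $\tilde f(Qu)\to f(u)$ as $\tau\to0$, uniformly in $d$ and $Q$.*
3. *For uniformly random $Q$, the output of any $R$-round protocol with budget $N$ satisfies $|(Q^\top\hat x)_l|<\tau$ for all $l\notin W_R$, except with probability at most*
$$\frac{(KRN+1)nN^2}{\tau^2(d-n)}.$$

*Proof.* The function $\psi_i$ is convex and $L'$-smooth, with $L'=2L_i$ in general and $L'=L_i$ when $f_i$ is convex. Partial minimization preserves convexity. If $e$ attains the minimum at $u$, then
$$\psi_i^\tau(u')\le\psi_i(u'-e)\le\psi_i^\tau(u)+\langle\nabla\psi_i(u-e),u'-u\rangle+\tfrac{L'}2\|u'-u\|^2.$$
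So $\psi_i^\tau$ is $L'$-smooth with gradient $\nabla\psi_i(u-e)$. This proves part 1. Part 2 follows from $\psi_i^\tau\le\psi_i$ and continuity.

For part 3, let $U=U_{k,r}$ and $i\in S_k$. Since $\nabla\psi_i(u_U)\in\mathbb R^U$, convexity gives $\psi_i(u)\ge\psi_i(u_U)$ for every $u$. Consequently,
$$\psi_i^\tau(u)=\psi_i^\tau(u_U)\quad\text{whenever }|u_l|<\tau\text{ for all }l\notin U, \tag{5}$$
because it is optimal to take $e_l=u_l$ outside $U$. The condition in (5) is open, so the gradients of the two sides also agree.

Consider a simulated run in which client $k$ is answered in round $r$ using $\frac{L_i}2\|x\|^2-\psi_i^\tau((Q^\top x)_{U_{k,r}})$. By induction, its queries depend only on the seed and the columns of $Q$ indexed by $U_{k,r}$. The output depends only on the seed and the columns indexed by $W_R$.

Conditional on this information, each other column $Q_l$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Thus $\mathbb E\langle Q_l,x\rangle^2\le N^2/(d-n)$ for the query or output $x$. By Markov's inequality and a union bound, all these inner products are smaller than $\tau$ in absolute value, except with the stated probability. On that event, (5) shows that the real and simulated runs coincide. ∎

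We apply the lemma with $N$ fixed, letting first $d\to\infty$ and then $\tau\to0$. With probability tending to one, $Q^\top\hat x$ lies within $\tau\sqrt n$ of a point of $\mathbb R^{W_R}$ of norm at most $N$. A bound on the error averaged over $Q$ holds for some fixed $Q$. We may first replace $f_i(x)$ by $\gamma^2f_i(x/\gamma)$, which preserves smoothness, convexity and confinement.

### B. Lower Bounds of Theorem 2

Fix $w$ with $\Lambda(w)>0$, and let $y^*$ attain (3). Let $y^*+v_i$ be the projection of $y^*$ onto the hull of category $i$, and put $\omega_k=w_k-y^*$. The optimality conditions give
$$\sum_i\beta_iv_i=0,\qquad\sum_i\beta_i\|v_i\|^2=\Lambda(w),\qquad\langle v_i,\omega_k\rangle\ge\|v_i\|^2\quad(k\in H_i). \tag{6}$$
The first identity puts $y^*$ in the convex hull of the $w_k$. Hence $\|\omega_k\|\le2$ and $\|v_i\|\le2$.

**Lemma 3.** *Let $b=4\sqrt{2\ln(2K)}$, or $b=2$ if $w$ is the standard basis. There are a random vector $\xi$ with a density and a vector field $\zeta$ such that $\max_k|\langle\omega_k,\xi\rangle|\le b$ almost surely, and*
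$$\mathbb E[g(\xi)\zeta(\xi)]=\mathbb E\nabla g(\xi),\qquad\mathbb E\langle v,\zeta(\xi)\rangle^2\le16\|v\|^2$$
*for every Lipschitz function $g$ and every vector $v$.*

*Proof.* Let $\chi(\xi)=(b-\max_k|\langle\omega_k,\xi\rangle|)_+$, and let $\mathbb E_0$ denote standard Gaussian expectation. The Gaussian maximal inequality gives $\mathbb E_0\max_k|\langle\omega_k,\xi\rangle|\le b/2$. Therefore $Z=\mathbb E_0\chi^2\ge b^2/4$.

Give $\xi$ the density $\chi^2/Z$ relative to the Gaussian, and set $\zeta=\xi-2\nabla\chi/\chi$ where $\chi>0$. Gaussian integration by parts, applied to $g\chi^2$, proves the identity. Since $\chi\le b$ and $\chi$ is 2-Lipschitz,
$$\mathbb E\langle v,\zeta\rangle^2\le Z^{-1}\mathbb E_0\big(\chi\langle v,\xi\rangle-2\langle v,\nabla\chi\rangle\big)^2\le\frac{4(b+4)^2}{b^2}\|v\|^2\le16\|v\|^2.$$

For the standard basis, $\|\omega_k\|_1\le2$. Take independent coordinates with density $\frac{15}{16}(1-\xi_k^2)^2$ on $[-1,1]$, and put $\zeta_k=4\xi_k/(1-\xi_k^2)$. Integration by parts proves the identity. The $\zeta_k$ are independent, with mean zero and variance 10. ∎

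**The instance.** Put $T=2bR$. Consider pairs $(t,\xi)$, with Lebesgue measure on $t\in[0,2T]$ and the law of Lemma 3 on $\xi$. Define
$$W_r=\{t\le2rb\},\qquad U_{k,r}=\{t\le(2r-1)b+\langle\omega_k,\xi\rangle\}.$$
Up to null sets, $W_{r-1}\subseteq U_{k,r}\subseteq W_r$ for $r\in[R]$.

These sets generate a finite algebra. Identify its measurable functions, with the $L^2$ norm, with $\mathbb R^n$. The coordinate vectors are the normalized indicators of its non-null atoms.

Let $\mathcal K_i$ be the convex hull of the constant function $\mathbf1$ and the indicators of all intersections of one or more sets $U_{k,r}$ with $k\in H_i$ and $r\in[R]$. Write $\Pi_i$ for the projection onto $\mathcal K_i$, and set
$$f_i(x)=\tfrac{L_i}2\operatorname{dist}^2(x,\mathcal K_i),\qquad\nabla f_i(x)=L_i(x-\Pi_ix).$$
Each $f_i$ is convex and $L_i$-smooth, and $f(\mathbf1)=0$.

**Confinement.** For $k\in H_i$, multiplication by the indicator of $U_{k,r}$ maps $\mathcal K_i$ into itself. If $x$ is supported in $U_{k,r}$, this multiplication does not increase distances to $x$. Uniqueness of the projection shows that $\Pi_ix$ is supported in $U_{k,r}$.

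**The error on $\mathbb R^{W_R}$.** In the full $L^2$ space, define
$$\ell_i(t,\xi)=\langle v_i,\zeta(\xi)\rangle\,\mathbf1_{t\le T}+\frac{\|v_i\|^2}{T}\,\mathbf1_{t>T}.$$
We claim that $\langle\ell_i,u\rangle\ge\|v_i\|^2$ for all $u\in\mathcal K_i$. It suffices to check the generators. For $u=\mathbf1$, equality follows from $\mathbb E\zeta=0$.

Every other generator is the indicator of $\{t\le g(\xi)\}$, where $g$ is a minimum of affine functions with gradients $\omega_k$, $k\in H_i$. Almost surely $0\le g\le T$. Lemma 3 and (6) give
$$\langle\ell_i,u\rangle=\mathbb E[g\langle v_i,\zeta\rangle]=\mathbb E\langle v_i,\nabla g\rangle\ge\|v_i\|^2,$$
which proves the claim.

Since $T\ge4$, we also have $\|\ell_i\|^2\le16T\|v_i\|^2+\|v_i\|^4/T\le17T\|v_i\|^2$. By (6), $\sum_i\beta_i\ell_i$ vanishes on $W_R$. For $x$ supported in $W_R$, Cauchy–Schwarz therefore gives
$$\Lambda(w)\le\sum_i\beta_i\langle\ell_i,\Pi_ix-x\rangle\le\sqrt{17T\Lambda(w)}\,\sqrt{2f(x)}.$$
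Thus $f(x)\ge\Lambda(w)/(34T)$ on $\mathbb R^{W_R}$.

**Conclusion.** Apply Lemma 2. By part 2, $\tilde f$ is coercive and $\min\tilde f\le\tilde f(Q\mathbf1)\to0$. Since $\nabla\psi_i=L_i\Pi_i$, part 1 shows that a minimizer is $Q$ times a convex combination of points of the sets $\mathcal K_i$. Its norm is at most $\sqrt{2T}$.

By parts 2 and 3, the expected error of any protocol is at least $\Lambda(w)/(34T)-o(1)$. Rescaling with $\gamma=D/\sqrt{2T}$ gives
$$\mathcal E_{\rm cvx}(R)\ge\frac{\Lambda(w)D^2}{68T^2}=\frac{\Lambda(w)D^2}{272\,b^2R^2}.$$
Taking a maximizer $w$ from Theorem 1, and then the standard basis, proves the two lower bounds. ∎

### C. Lower Bound of Theorem 3

The coordinates will be indexed by sets of clients, and client $k$ will be unable to activate a new set containing $k$. At first such sets have probability about $1/K$. Repeated unions raise it to a constant within $O(\log K)$ steps, at which point the client is stopped.

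**The blocks.** Let $J=\lceil\log_2K\rceil+2$ and $m=RJ+1$. Write each $j\in[m]$ as $(r-1)J+h$ with $1\le h\le J$. Call $r$ its *stage* and $h$ its *level*.

Let $\mu_j$ be the law of a random set $B\subseteq[K]$ that omits each client independently with probability $2^{-2^{h-1}/K}$. These laws have three properties.

- At level 1, $\mu_j(\emptyset)=1/2$.
- Below level $J$, the union of two independent samples from $\mu_j$ has law $\mu_{j+1}$.
- At level $J$, $\mu_j(k\notin B)\le1/4$ for each $k$.

The variable is $x=(x_1,\dots,x_m)$ with $x_j\in L^2(\mu_j)$. Its coordinates are indexed by pairs $(j,B)$.

**The instance.** Fix a smooth nondecreasing $\Psi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. For a scalar or vector $u$, define
$$\sigma(u)=\frac{u}{\sqrt{1+\|u\|^2}},\qquad\kappa(u)=\Psi(2\|u\|)\frac{u}{\|u\|},\qquad\kappa(0)=0.$$
Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$ pointwise.

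Put $g_0=1+\sigma(x_1(\emptyset))$. For $1\le j<m$ below level $J$, put
$$g_j=\Psi(\|(x_j)_+\|)\Big(1+\mathbb E\big[\kappa(x_j)(B)\,\kappa(x_j)(B')\,\sigma(x_{j+1})(B\cup B')\big]\Big),$$
where $B,B'$ are independent with law $\mu_j$. At level $J$, put
$$g_j=\Psi(2\mathbb Ex_j-\|x_j\|)\big(1+\sigma(x_{j+1}(\emptyset))\big).$$
Finally, let
$$G(x)=\frac12\sum_{j=1}^m\|(x_j)_-\|^2-\sum_{j=0}^{m-1}g_j.$$

The trilinear expectation has norm at most 1, by Cauchy–Schwarz and the union property. Hence $0\le g_j\le2$. Evaluation at $\emptyset$ on a level-1 block has norm $\sqrt2$.

The maps $\sigma$, $\kappa$ and the two $\Psi$-factors are bounded and have bounded Lipschitz derivatives, with universal constants. Indeed, $\kappa$ and both factors vanish on a ball of radius $1/4$, outside which the norm has bounded first and second derivatives. The gradient of $\Psi(\|u_+\|)$ is the gradient of $\Psi(\|\cdot\|)$ evaluated at $u_+$, so it is Lipschitz too.

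Each block occurs in at most two terms $g_j$. There is therefore a universal $c_0\ge1$ such that
$$\nabla G\text{ is }c_0\text{-Lipschitz},\qquad\|\nabla_jG(x)+(x_j)_-\|\le c_0. \tag{7}$$

On each block, let $E_i$ be conditional expectation given $B\cap H_i$. This is an orthogonal projection. With $\eta=1/(50c_0^2)$, define
$$f_i(x)=\frac{L_i}4\sum_{j=1}^m\|x_j-E_ix_j\|^2+\frac{\eta ML_i}{\bar L}G(x).$$
Since $M\le\bar L$, each $f_i$ is $L_i$-smooth. Since $G(0)=-1$ and $G\ge-2m$,
$$f(0)-\inf f<2\eta Mm. \tag{8}$$

**Confinement.** Let $W_r$ contain all coordinates of stages at most $r$. Let $U_{k,r}$ contain $W_{r-1}$ and the coordinates $(j,B)$ of stage $r$ with $k\notin B$.

Suppose $x$ is supported in $U_{k,r}$ and $i\in S_k$. Because $k\in H_i$, the operator $E_i$ preserves the property of vanishing on $\{k\in B\}$. The negative-part penalty also preserves supports. It remains to check the terms $g_j$ that involve stage $r$ or later.

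- *The term entering stage $r$.* Its gradient in that stage is supported on $B=\emptyset$.
- *A term inside stage $r$.* All three arguments of the trilinear form vanish on sets containing $k$. So do its three partial gradients, because $k\in B\cup B'$ exactly when $k\in B$ or $k\in B'$. The Jacobians of $\kappa$ and $\sigma$ at $u$ are linear combinations of $I$ and $u\otimes u$, and preserve this property. The gradient of the $\Psi$-factor is a multiple of $(x_j)_+$.
- *The term leaving stage $r$.* Here $x_j$ is supported on a set of measure at most $1/4$, so $2\mathbb Ex_j\le\|x_j\|$. The term vanishes in a neighborhood of $x$.
- *A later term.* Here $x_j=0$, so the term again vanishes in a neighborhood of $x$.

Thus the losses are confining.

**Lemma 4.** *If $x_m=0$, then $\|\nabla f(x)\|>\eta M/6$.*

*Proof.* Let $\mathcal A=\sum_i\beta_i(I-E_i)$, so that
$$\nabla_jf=\tfrac12\mathcal Ax_j+\eta M\nabla_jG.$$
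We use the standard orthogonal decomposition of a product space. For $V\subseteq[K]$, the functions
$$\prod_{k\in V}\big(\mathbf1_{k\in B}-\mu_j(k\in B)\big)$$
form an orthogonal basis. The operator $E_i$ fixes such a function if $V\subseteq H_i$ and annihilates it otherwise. Thus $\mathcal A\mathbf1=0$. For nonempty $V$ and any $k\in V$, the eigenvalue of $\mathcal A$ is
$$\sum_{i:V\not\subseteq H_i}\beta_i\ge\sum_{i\notin S_k}\beta_i\ge M.$$

Write $x_j=\alpha_j\mathbf1+x_j^\perp$ with $\alpha_j=\mathbb Ex_j$, and suppose $\|\nabla f(x)\|\le\eta M/6$. Since $u\mapsto\min(u,0)$ is nondecreasing, $\langle-(x_j)_-,x_j^\perp\rangle\ge0$. By (7),
$$\frac{\eta M}6\|x_j^\perp\|\ge\langle\nabla_jf,x_j^\perp\rangle\ge\frac M2\|x_j^\perp\|^2-\eta Mc_0\|x_j^\perp\|.$$
Hence $\|x_j^\perp\|\le4\eta c_0$ for every $j$.

At the blockwise constant point $\bar x=(\alpha_j\mathbf1)_j$, the function $G$ reduces to a scalar chain of the type used in [18]:
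$$G(\bar x)=\sum_{j=1}^m\Big[\tfrac12(\alpha_j)_-^2-\Psi(\alpha_{j-1})(1+\sigma(\alpha_j))\Big],\qquad\alpha_0=1.$$
Let $j$ be the first index with $\alpha_j<1$. It exists because $\alpha_m=0$. Then $\Psi(\alpha_{j-1})=1$, and the next term of the chain is nonincreasing in $\alpha_j$. Therefore
$$\langle\nabla_jG(\bar x),\mathbf1\rangle\le-(\alpha_j)_--(1+\alpha_j^2)^{-3/2}<-\tfrac13.$$

The gradient $\nabla_jG$ depends on at most three blocks, so
$$\|\nabla_jG(x)-\nabla_jG(\bar x)\|\le4\sqrt3\,\eta c_0^2<\tfrac16.$$
Since $\mathcal A$ is self-adjoint and $\mathcal A\mathbf1=0$, we obtain $\langle\nabla_jf(x),\mathbf1\rangle<-\eta M/6$. This is a contradiction. ∎

**Conclusion.** Every point of $\mathbb R^{W_R}$ has $x_m=0$. Apply Lemma 2. Part 1 gives
$$\|\nabla\tilde f(x)\|\ge\|\nabla f(Q^\top x)\|-2\bar L\tau\sqrt n.$$
By part 2 and (8), the initial gap of $\tilde f$ is at most $2\eta Mm$ for small $\tau$. By part 3 and Lemma 4, every protocol has expected squared gradient norm at least $(\eta M/6)^2-o(1)$. Rescaling with $\gamma^2=\Delta/(2\eta Mm)$ yields
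$$\mathcal E_{\rm nc}(R)\ge\frac{\eta M\Delta}{72(RJ+1)}.$$
Since $J=O(\ln(2K))$, this proves Theorem 3. ∎

## Appendix D. Proof of Proposition 1

1. Take $w_k=\mathbf1_{S_k}/\sqrt s\in\mathbb R^C$. Every point in the hull of category $i$ has $i$th coordinate $1/\sqrt s$. A minimizer of (3) lies in the hull of all the $w_k$, so its coordinates average at most $\sqrt s/C$. Jensen's inequality gives $\Lambda(w)\ge\bar L(1/\sqrt s-\sqrt s/C)^2$.

2. Take $a_i=\mathbf1_{H_i}/h$, so that $\pi=\mathbf1/K$. The matrix $\Sigma(a)$ annihilates $\mathbf1$ and equals $\bar L\mathbf H^\top\mathbf H/(Ch^2)$ on $\mathbf1^\perp$. Since $Ks=Ch$, the choice $\lambda_k=\bar L\rho^2/K$ is feasible.

   For the standard basis $w$, the projection of $\pi$ onto the hull of category $i$ is $a_i$. As $\sum_i\beta_i(a_i-\pi)=0$, the point $\pi$ minimizes (3). Its value is $\bar L(1/h-1/K)$.

3. Place the $w_k$ in order at equal spacing on the unit circle. By symmetry and convexity, the origin minimizes (3). The holders of each category occupy an arc of at most $120^\circ$, so their hull has distance at least $1/2$ from the origin. ∎
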